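# The Price of Learning a Tree for Generative Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-based Approximate Bayesian Computation (ABC) learns a partition of the parameter space from the simulations that the partition is meant to save. This paper determines what that learning costs. Let $n$ be the expected number of acceptances that rejection ABC would obtain from the same budget. The best proposal on a known partition has mean squared error at most $B^2/n$, where $B$ is a Bhattacharyya coefficient. Not knowing the partition adds $K/n^2$, where $\log K$ is the Rényi entropy of order $2/3$ of the prior masses of its boxes. The best trade-off between these terms is attained by a rule with no tuning parameters: choose a box with probability proportional to its prior mass to the power $2/3$, and bisect it if the simulation is accepted. No smoothness and no lower bound on acceptance rates are needed. For every likelihood, we prove a minimax lower bound that matches up to a universal constant over the likelihoods that are comparably concentrated at every scale. For posteriors near a $k$-dimensional set in $d$ dimensions, the price of learning has a phase transition at $k=2d/3$, and bandits on a fixed grid pay polynomially more.

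## 1 Introduction

When a posterior occupies a small part of the prior, nearly every ABC simulation is rejected. A proposal concentrated on the right region removes this waste, but the region must first be found, and finding it also takes simulations.

Adaptive proposals have a long history in ABC, beginning with sequential Monte Carlo [4, 13]. Fearnhead and Prangle [8] showed that the effective sample size is maximized by proposing from the prior times the square root of the acceptance probability. Alsing, Wandelt and Feeney [3] and Forrow and Baker [10] derived optimal proposals under other criteria. These optima all depend on the unknown likelihood.

O'Hagan, Kim and Ročková [12] introduced ABC-Tree, which learns a proposal with two loops. An outer loop partitions the parameter space into boxes. An inner loop treats the boxes as bandit arms and acceptances as rewards. Their regret theorem covers the inner loop, on a fixed partition whose acceptance rates are all bounded away from zero. This leaves a basic question about the outer loop. *How much accuracy must be lost because the partition has to be learned, and which feature of the partition sets the loss?*

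Related samplers exist outside ABC. Lu et al. [11] bound the regret of a bandit importance sampler on a fixed partition and leave its hierarchical version unanalyzed. Felip, Ahuja and Tickoo [9] evaluate a parameter-free tree sampler empirically. Chopin, Wang and Gerber [7] use decision trees to stratify integrands that can be evaluated.

The closest theory is due to Carpentier and Munos [5, 6], for stratified integration of a noisy function. In [6] they compete with every partition in a dyadic hierarchy, using confidence bounds and the penalty $\sum_A\pi(A)^{2/3}$, where $\pi(A)$ is the mass of the box $A$. That penalty, the use of exploration proportional to $\pi(A)^{2/3}$, and the observation that localized partitions have bounded penalty are all theirs. Their guarantee concerns absolute error. ABC needs error relative to a tiny acceptance rate, and on that scale their bound diverges (Remark 1).

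We answer the question up to universal constants, uniformly in the acceptance rate. The upper bound comes from a new algorithm, ABC-Split, which merges the two loops and never estimates an acceptance rate. The lower bound applies to all adaptive algorithms and is matched to each likelihood separately. To our knowledge, neither such a characterization nor the resulting threshold at $2d/3$ was known.

Section 2 sets up the problem and Section 3 analyzes ABC-Split. Section 4 gives the lower bounds, Section 5 applies them to partially identified models, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Approximate Bayesian Computation

Fix the observed data, the summary statistic and the tolerance. A simulation at $\theta\in\Theta\subset\mathbb R^d$ is accepted with probability $L(\theta)$, where $L:\Theta\to[0,1]$ is measurable and unknown. For a prior $\pi$, the overall acceptance rate and the ABC posterior are
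$$
Z=\int L\,d\pi>0,\qquad P(d\theta)=L(\theta)\,\pi(d\theta)/Z .
$$
We have a budget of $T$ simulations and write $n=ZT$. Typically $T$ is enormous and $n$ is moderate.

An algorithm $\mathcal A$ chooses $\theta_1,\dots,\theta_T$ adaptively, possibly at random, and observes rewards $Y_t\sim\mathrm{Bernoulli}(L(\theta_t))$. It returns a probability measure $\hat P$, whose error is
$$
\mathrm{MSE}(\mathcal A,L)=\sup_{0\le h\le 1}\mathbb E\,(\hat Ph-Ph)^2,\qquad Ph=\int h\,dP .
$$
The letters $c$ and $C$ denote positive universal constants.

### 2.1 Weighted Samples

An *importance sampler* draws $\theta_t$ from $q_t\,d\pi$, where the density $q_t>0$ depends on the past. With $u_t=1/q_t(\theta_t)$ and $W(h)=\sum_tu_tY_th(\theta_t)$, it returns $\hat Ph=W(h)/W(1)$, or $\hat P=\pi$ if nothing is accepted. Its reciprocal effective sample size is
$$
V=\frac1{n^2}\,\mathbb E\sum_{t=1}^Tu_t^2Y_t=\frac1{nT}\sum_{t=1}^T\mathbb E\int\frac{dP}{q_t}. \tag{2.1}
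$$
The following bound is standard; compare [1].

**Lemma 1.** *Every importance sampler satisfies $\mathbb EW(h)=nPh$ and $\mathrm{MSE}\le V$.*

*Proof.* Each term of $W(g)$ has conditional mean $ZPg$. So $W(g)/n$ has mean $Pg$ and variance at most $\|g\|_\infty^2V$. For $g=h-1/2$,
$$
\hat Ph-Ph=\hat Pg\,\big(1-W(1)/n\big)+\big(W(g)/n-Pg\big).
$$
Each summand has $L^2$ norm at most $\sqrt V/2$. ∎

Rejection ABC has $V=1/n$. So does proposing from the exact posterior when $L>0$.

### 2.2 Square-Root Proposals Revisited

Fix nested partitions $\mathcal D_0=\{\Theta\},\mathcal D_1,\mathcal D_2,\dots$ in which every box has a left and a right child of equal prior mass. For example, cycle through the coordinates and cut at conditional prior medians. Boxes in $\mathcal D_j$ have *depth* $j$ and prior mass $2^{-j}$. A *tree partition* $\Omega$ is a finite partition of $\Theta$ into boxes of any depths. Define
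$$
B(\Omega)=\sum_{A\in\Omega}\sqrt{P(A)\pi(A)},\qquad H(\Omega)=\sum_{A\in\Omega}\pi(A)^{2/3},\qquad K(\Omega)=H(\Omega)^3 .
$$
By (2.1) and the Cauchy–Schwarz inequality, proposals that are constant on the boxes of $\Omega$ satisfy
$$
V\ge B(\Omega)^2/n. \tag{2.2}
$$
The bound is attained in the limit by choosing $A$ with probability proportional to $\sqrt{P(A)\pi(A)}$. In the same way, every importance sampler has $V\ge B_*^2/n$, where $B_*=\int\sqrt{L/Z}\,d\pi$.

We call $K(\Omega)$ the *effective number of boxes*. It lies between $1$ and $|\Omega|$, and equals $|\Omega|$ for a regular grid.

### 2.3 Our Approach: ABC-Split

We let the sizes of the boxes store everything that has been learned. The following heuristic motivates the rule and is not used in any proof.

Suppose that a box is chosen with probability proportional to $\pi(A)^a$ and is bisected at each acceptance. If the boxes near $\theta$ have mass $w$, the proposal density there is proportional to $w^{a-1}$. The density of boxes, $1/w$, tracks the density of acceptances, $w^{a-1}L$. The proposal should therefore settle near $L^{(1-a)/a}$. The choice $a=1$ gives the prior, $a=1/2$ gives the posterior, and $a=2/3$ gives the optimal square root.

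## 3 ABC-Split

> **Algorithm 1 (ABC-Split).** Start from $\Omega_0=\{\Theta\}$. For $t=1,\dots,T$:
>
> 1. Choose $A_t\in\Omega_{t-1}$ with probability $\pi(A_t)^{2/3}/H(\Omega_{t-1})$.
> 2. Draw $\theta_t\sim\pi(\cdot\mid A_t)$, simulate, and observe $Y_t$.
> 3. Record the weight $u_t=H(\Omega_{t-1})\,\pi(A_t)^{1/3}$.
> 4. If $Y_t=1$, form $\Omega_t$ by replacing $A_t$ with its two children. Otherwise keep the partition.
>
> Return the weighted accepted sample.

The rule does not use $T$, $Z$ or any property of $L$. With a balanced tree of partial sums, selecting and updating a box takes $O(\log|\Omega_t|)$ operations. For constant $L$, the splits follow the random growth model of Aldous and Shields [2].

### 3.1 Outer Loop: An Oracle Inequality

The exponent $2/3$ has an exact consequence: the final tree bounds the squared weights on every run. Put $c_1=2^{1/3}-1$.

**Lemma 2.** *Algorithm 1 satisfies $\sum_{t\le T}u_t^2Y_t\le K(\Omega_T)/(3c_1)$.*

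*Proof.* Let $R_t=H(\Omega_t)$. Then $R_t-R_{t-1}=c_1\pi(A_t)^{2/3}Y_t$. Hence
$$
c_1u_t^2Y_t=R_{t-1}^2(R_t-R_{t-1})\le(R_t^3-R_{t-1}^3)/3,
$$
and the sum telescopes. ∎

Bounding the growth of $K(\Omega_T)$ gives our first main result.

**Theorem 3.1.** *For every $L$, $T$, tree partition $\Omega$ and $\delta\in(0,1)$, Algorithm 1 satisfies*
$$
\mathrm{MSE}\le V\le\frac1{(1-\delta)^3}\left(1.7\,\frac{B(\Omega)^2}{n}+\frac{K(\Omega)}{\delta^2n^2}\right).
$$

*Proof.* See Section A.1.

In particular $V\le32\,\rho_T(L)$, where
$$
\rho_T(L)=\inf_\Omega\left\{\frac{B(\Omega)^2}{n}+\frac{K(\Omega)}{n^2}\right\}.
$$
If the boxes generate the Borel sets, martingale convergence gives $B(\mathcal D_j)\to B_*$. Then $\limsup_{T\to\infty}nV\le1.7B_*^2$ for every likelihood.

**Example 1.** Suppose that the posterior lies in one unknown box of prior mass $v$. The smallest tree partition containing that box has $H\le1/(2^{2/3}-1)$, so $K<5$. Taking $\delta=1/2$ gives $V\le14v/n+160/n^2$, whatever the depth of the box and the dimension.

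**Remark 1.** The penalty in [6] is of order $\Sigma H(\Omega)/T^{4/3}$, apart from further factors that include logarithms. Here $\Sigma=\sum_A\pi(A)\sqrt{\mu_A(1-\mu_A)}$, and $\mu_A$ is the acceptance rate in $A$. When these rates are small, $\Sigma\approx\sqrt Z\,B(\Omega)$. Dividing by $Z^2$ to obtain a relative error gives $Z^{-1/6}BH/n^{4/3}$, which diverges as $Z\to0$ with $n$ fixed. Theorem 3.1 depends on $Z$ only through $n$. It also bounds the mean squared error itself, whereas [6] bounds a pseudo-risk with high probability.

### 3.2 Inner Loop: The Sharp Constant

The leading constant in [6] is one. A single plug-in step on the learned partition, in the spirit of the inner loop of [12], removes our factor $1.7$. Fix $\delta\in(0,1/4]$ and $T\ge\delta^{-3}$, and proceed in three stages.

1. Run Algorithm 1 for $T_1=\lfloor\delta^3T\rfloor$ steps and freeze its partition $\Omega'$.
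2. Make $T_2=\lfloor\delta T\rfloor$ draws by steps 1 and 2 of Algorithm 1. Let $X_A$ count their acceptances in $A\in\Omega'$.
3. For the remaining $T_3$ draws, choose $A$ with probability proportional to $\pi(A)^{2/3}\sqrt{1+X_A}$. Return the weighted sample from this stage.

**Theorem 3.2.** *For every $L$ and every tree partition $\Omega$, the third-stage sample satisfies*
$$
\mathrm{MSE}\le V\le(1+C\delta)\frac{B(\Omega)^2}{n}+\frac{C\,K(\Omega)}{\delta^8n^2}.
$$

*Proof.* See Section A.2.

If the boxes generate the Borel sets, the choice $\delta=T^{-1/10}$ gives $nV\to B_*^2$ for every likelihood. No importance sampler does better, even with knowledge of $L$.

## 4 Optimality

### 4.1 Adaptive Trees: A Matching Lower Bound

An algorithm designed for a single $L$ could simply output $P$, so a lower bound must involve alternatives. We use those that are as concentrated as $L$ at every scale, up to a factor of four. For $j\ge0$ and real $m\ge1$, let
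$$
N_L(j,m)=\sum_{A\in\mathcal D_j}\min\{1,mP(A)\}.
$$
Up to a universal factor, this is the expected number of depth-$j$ boxes occupied by $\lceil m\rceil$ posterior draws. Define
$$
\mathcal C(L)=\Big\{L':\ \int L'\,d\pi\ge Z/4,\quad N_{L'}(j,m)\le4N_L(j,m)\ \text{for all }j\ge0,\ m\ge1\Big\}.
$$

**Theorem 4.1.** *Let $\mathcal A_1$ denote Algorithm 1. For every $L$ and $T$ with $n\ge1$,*
$$
c\,\rho_T(L)\le\inf_{\mathcal A}\sup_{L'\in\mathcal C(L)}\mathrm{MSE}(\mathcal A,L')\le\sup_{L'\in\mathcal C(L)}V(\mathcal A_1,L')\le C\rho_T(L).
$$
*The infimum is over all adaptive algorithms with budget $T$, including those that are given the class $\mathcal C(L)$.*

*Proof.* See Section A.3.

One rule is therefore minimax, up to a universal constant, on all of these classes at once. Since $\rho_T(L)\ge n^{-2}$, adaptation can at best square the rate $1/n$ of rejection ABC on any of them.

**Remark 2.** The hard instances are indicator functions. They arise from simulators that return either the observed data or one fixed rejected data set. The lower bound thus also covers algorithms that inspect the simulated data, vary the tolerance, or evaluate the likelihood exactly.

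### 4.2 Fixed Grids: The Inner Loop Alone

Call an importance sampler a *grid bandit of depth $j$* if its proposals are constant on the boxes of $\mathcal D_j$, depend only on past box labels and rewards, and are equivariant under relabeling of the boxes. The inner loop of [12], run on $\mathcal D_j$ with identical Beta priors, is an example.

**Theorem 4.2.** *If $n\ge1$, every grid bandit $\mathcal A$ of depth $j$ satisfies*
$$
\sup_{L'\in\mathcal C(L)}V(\mathcal A,L')\ge c\left(\frac{B(\mathcal D_j)^2}{n}+\frac{N_L(j,n)}{n^2}\right).
$$

*Proof.* See Section A.4.

A grid bandit pays in full for every occupied box, however small the box is.

## 5 Partially Identified Models

In the masked-image problem of [12], the visible pixels need not determine every latent coordinate. This suggests studying posteriors near a set of dimension $k<d$.

Let $v\in(0,1]$, $b\ge1$ and $M_j=\max\{2^{jk/d},2^jv\}$. Call $P$ *$(k,v)$-regular* if, for every $j$, at most $bM_j$ boxes of depth $j$ have positive posterior mass and none has mass above $b/M_j$. For example, take the uniform prior on $[0,1]^d$ with cyclic bisection. Let $L$ be constant, up to a bounded factor, on the $\sigma$-neighborhood of a compact smooth $k$-manifold, and zero elsewhere. Then $P$ is $(k,v)$-regular with $v=\sigma^{d-k}$ and with $b$ independent of small $\sigma$.

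**Corollary 5.1.** *Let $P$ be $(k,v)$-regular, with $0\le k<d$, and let $n\ge2$. Up to factors depending only on $b$ and $k/d$,*
$$
\rho_T(L)\asymp\frac vn+\begin{cases}n^{-2},&k<2d/3,\\ n^{-2}\log^3n,&k=2d/3,\\ n^{-k/(2k-d)},&k>2d/3.\end{cases}
$$
*Every grid bandit, of any depth, has $\sup_{\mathcal C(L)}V\gtrsim v/n+n^{-2+k/d}$.*

*Proof.* See Section A.5.

An importance sampler that knew $L$ would still pay $v/n$, so the second term is the price of learning. If the data constrain more than a third of the directions, learning the whole ridge costs no more than learning a single mode. For every $0<k<d$, the price on a fixed grid is polynomially larger.

**Example 2.** For $d=5$, the latent dimension used for posterior sampling in [12], the prices are as follows.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| ABC-Split (optimal) | $n^{-2}$ | $n^{-2}$ | $n^{-2}$ | $n^{-4/3}$ |
| Any grid bandit (at least) | $n^{-9/5}$ | $n^{-8/5}$ | $n^{-7/5}$ | $n^{-6/5}$ |

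## 6 Concluding Remarks

The price of learning a tree partition is its effective number of boxes divided by $n^2$, and splitting at each acceptance pays no more than a constant times this price.

The results have three limits. The upper bounds use a fixed tolerance and a fixed hierarchy, so they do not cover split directions chosen by CART or BART. The lower bounds are minimax over $\mathcal C(L)$, and extra structure such as a Lipschitz generator may allow faster methods. Finally, we have not tested ABC-Split numerically. A natural next question is whether the effective number of boxes still sets the price when the hierarchy is also learned.

## A Proof of Theorems

### A.1 Proof of Theorem 3.1

**Setting and notation.** Write $B,H,K$ for the values at $\Omega$, and put $c_2=2^{2/3}-1$. Every box either lies inside a box of $\Omega$ or strictly contains one. In the second case we call it *internal*. Splitting $A$ increases $H$ by $c_1\pi(A)^{2/3}$, so
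$$
H=1+c_1\sum_{A\text{ internal}}\pi(A)^{2/3}. \tag{A.1}
$$
Let $r_t(\theta)=\pi(A)^{-1/3}$ for $\theta\in A\in\Omega_t$. This is nondecreasing in $t$, and $R_t=H(\Omega_t)=\int r_t\,d\pi$. With $\Delta_t=R_t-R_{t-1}$,
$$
\Delta_t=c_1\pi(A_t)^{2/3}Y_t,\qquad R_{t-1}\int(r_t^2-r_{t-1}^2)\,d\pi=c_2u_tY_t. \tag{A.2}
$$

**A pathwise bound.** Put $y=R_T^{3/2}\ge1$ and $F=\sum_t\sqrt{R_{t-1}}\,\Delta_t$. Each box is split at most once, so $\sum_t\Delta_t^2\le c_1^2\sum_{j\ge0}2^{-j/3}<1$. The second derivative of $s^{3/2}$ is at most $3/4$ for $s\ge1$. Taylor's theorem gives
$$
y\le1+\tfrac32F+\tfrac38\sum_t\Delta_t^2\le\tfrac32(1+F). \tag{A.3}
$$
By (A.1), splits of internal boxes contribute at most $\sqrt{R_T}\,(H-1)=y^{1/3}(H-1)$ to $F$.

For $A\in\Omega$, let $\tau_A$ be the set of times at which a box contained in $A$ is split. These times contribute
$$
F_A=\int_A\sum_{t\in\tau_A}\sqrt{R_{t-1}}\,(r_t-r_{t-1})\,d\pi .
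$$
Expand the square of the integrand, and in each cross term bound the earlier value of $R$ by the later one. This gives
$$
\Big(\sum_{t\in\tau_A}\sqrt{R_{t-1}}\,(r_t-r_{t-1})\Big)^2\le\sum_{t\in\tau_A}R_{t-1}(r_t-r_{t-1})\big(r_t-r_{t-1}+2r_{t-1}\big)=\sum_{t\in\tau_A}R_{t-1}(r_t^2-r_{t-1}^2).
$$
Cauchy–Schwarz and (A.2) now yield $F_A^2\le c_2\pi(A)W(\mathbf 1_A)$. Set $G=\sum_{A\in\Omega}\sqrt{\pi(A)W(\mathbf 1_A)}$. Since $y\ge1$, (A.3) becomes
$$
y\le\tfrac32Hy^{1/3}+\tfrac32\sqrt{c_2}\,G .
$$
The maximum of $\frac32Hs^{1/3}-\delta s$ over $s\ge0$ is $\sqrt{K/(2\delta)}$. Therefore
$$
(1-\delta)y\le\tfrac32\sqrt{c_2}\,G+\sqrt{K/(2\delta)} .
$$

**Taking expectations.** Minkowski's inequality and Lemma 1 give $\|G\|_2\le\sum_A\sqrt{\pi(A)\,nP(A)}=\sqrt n\,B$. Using $(a+a')^2\le a^2/(1-\delta)+a'^2/\delta$, we obtain
$$
\mathbb ER_T^3\le\frac1{(1-\delta)^3}\Big(\frac94c_2nB^2+\frac K{2\delta^2}\Big). \tag{A.4}
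$$
By Lemma 2, $V\le\mathbb ER_T^3/(3c_1n^2)$. Finally, $3c_2/(4c_1)=\frac34(1+2^{1/3})<1.7$ and $6c_1>1$. ∎

### A.2 Proof of Theorem 3.2

Keep the notation $B,H,K$ for $\Omega$. Write $n_i=ZT_i$, $R=H(\Omega')$ and $B'=B(\Omega')$. By (A.4), $\mathbb ER^3\le\Gamma:=C(n_1B^2+K)$.

**First stage.** The quantity $D_t=\sum_{A\in\Omega_t}P(A)\pi(A)^{1/3}$ is nonincreasing, and the conditional mean of $\Delta_t$ is $c_1ZD_{t-1}/R_{t-1}$. Let $D=D_{T_1}$. Summing $R_t^2-R_{t-1}^2\ge2R_{t-1}\Delta_t$ gives
$$
2c_1n_1\,\mathbb ED\le\mathbb ER^2\le\Gamma^{2/3}.
$$
By Cauchy–Schwarz, the boxes of $\Omega'$ that lie inside boxes of $\Omega$ contribute at most $B$ to $B'$. The others are disjoint unions of boxes of $\Omega$, so their values of $\pi(A)^{2/3}$ sum to at most $H$. A second use of Cauchy–Schwarz gives $B'\le B+\sqrt{DH}$.

Since $\Gamma^{2/3}H\le\delta^2\Gamma+\delta^{-4}K$, we have
$$
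\mathbb E[DH]+\mathbb E[R^3/n_2]\le C\big(\delta^2B^2+\delta^{-7}K/n\big). \tag{A.5}
$$

**Second stage.** Condition on $\Omega'$. The $X_A$ are multinomial counts with means $\lambda_A=n_2P(A)/(R\,\pi(A)^{1/3})$. We use the bound $\mathbb E(1+\mathrm{Bin}(s,p))^{-1}\le1/((s+1)p)$. For $\lambda_A>0$ it gives $\mathbb E(1+X_A)^{-1}\le1/\lambda_A$. Writing $X_{A'}$ as a sum of indicators, it also gives $\mathbb E[X_{A'}/(1+X_A)]\le\lambda_{A'}/\lambda_A$ for $A'\ne A$. Hence, for all $A'$,
$$
\mathbb E\sqrt{\frac{1+X_{A'}}{1+X_A}}\le\frac{1+\sqrt{\lambda_{A'}}}{\sqrt{\lambda_A}} .
$$
The third-stage density $q$ therefore satisfies
$$
\begin{aligned}
\mathbb E\Big[\int\frac{dP}q\Bigm|\Omega'\Big]&=\sum_{A,A'}P(A)\pi(A)^{1/3}\pi(A')^{2/3}\,\mathbb E\sqrt{\frac{1+X_{A'}}{1+X_A}}\\
&\le B'\sqrt{R/n_2}\,\big(R+B'\sqrt{n_2/R}\big)\le\big(B'+\sqrt{R^3/n_2}\big)^2 .
\end{aligned}
$$

**Third stage.** By Minkowski's inequality and (A.5),
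$$
\mathbb E\int\frac{dP}q\le\Big((1+C\delta)B+C\sqrt{K/(\delta^7n)}\Big)^2\le(1+C\delta)B^2+\frac{CK}{\delta^8n}.
$$
By (2.1), $V$ equals the left side divided by $n_3\ge(1-2\delta)n$. ∎

### A.3 Proof of Theorem 4.1

The proof uses Lemmas 3–5, which are stated and proved after it.

**Setting and notation.** For $x\ge1$, define
$$
\Psi_L(x)=\sum_{j\ge0}2^{-2j/3}N_L(j,x2^{j/3})=\sum_{\text{all boxes }A}\min\{\pi(A)^{2/3},\,xP(A)\pi(A)^{1/3}\}.
$$
The $j$th term is at most $x2^{-j/3}$. So $x\Psi_L(x)$ is continuous, increasing and unbounded, and it is less than $5$ at $x=1$. Fix $x$ by
$$
x\Psi_L(x)=40320\,n. \tag{A.6}
$$
Write $\Psi=\Psi_L(x)$ and $\psi=\Psi/x^2$. By (A.6), $\Psi^3/n^2$, $\Psi^2/(xn)$ and $n/x^3$ are all constant multiples of $\psi$.

**Upper bound.** If $L'\in\mathcal C(L)$, then $\Psi_{L'}(x)\le4\Psi$ and $T\int L'\,d\pi\ge n/4$. Lemma 4(b), applied to $L'$, gives $\rho_T(L')\le C\psi$.

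Conversely, Lemma 4(a) shows that every $\Omega$ satisfies $\Psi\le20H(\Omega)$ or $\Psi\le20\sqrt x\,B(\Omega)$. In the first case $\psi\le CK(\Omega)/n^2$, and in the second $\psi\le CB(\Omega)^2/n$. Thus
$$
c\psi\le\rho_T(L)\le\sup_{L'\in\mathcal C(L)}\rho_T(L')\le C\psi. \tag{A.7}
$$
The upper bound follows from Theorem 3.1.

**Lower bound.** We hide small pieces of posterior mass at many depths at once. Put
$$
m_j=x2^{j/3},\qquad N_j=N_L(j,m_j),\qquad a_j=2^{-2j/3}N_j,
$$
so that $\Psi=\sum_ja_j$.

*Step 1: choosing the depths.* Call $j$ a *peak* if $a_i\le2^{|i-j|/6}a_j$ for all $i$. For each $i$, some $j$ maximizes $2^{-|i-j|/6}a_j$. By the triangle inequality this $j$ is a peak, and it satisfies $a_i\le2^{-|i-j|/6}a_j$. Summing over $i$ gives
$$
\Psi\le18\sum_{j\text{ peak}}a_j. \tag{A.8}
$$
Every peak $j\ge1$ satisfies
$$
Z\,2^{2(j-1)/3}<x. \tag{A.9}
$$
Otherwise $m_i\le2^iZ$ for $i=j-1$ and $i=j$. Lemma 3(a) would then give $N_i=m_i$, so that $a_{j-1}=2^{1/3}a_j$, a contradiction. In particular, there are finitely many peaks.

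Let $g_j>0$ be defined on an interval $J$ of integers. Suppose that $g_{j+1}/g_j\ge2^{1/3}$ throughout $J$, or that $g_{j+1}/g_j\le2^{-1/3}$ throughout $J$. Comparing each peak with the last peak in $J$, or with the first, gives a geometric series of ratio $2^{-1/6}$. Hence
$$
\sum_{j\in J,\ j\text{ peak}}a_jg_j\le10\sup_{j\in J}a_jg_j. \tag{A.10}
$$

*Step 2: the instances.* Let $s_j=\lfloor N_j/40\rfloor$ at peaks and $s_j=0$ elsewhere. Note that $s_0=0$. Since $N_j\le\min\{2^j,m_j\}$, applying (A.10) with $g_j=2^{-j/3}$ and with $g_j=2^{j/3}/x$ gives
$$
\sum_js_j2^{-j}\le\tfrac14,\qquad\sum_js_j/m_j\le\tfrac14. \tag{A.11}
$$
Place $s_j$ boxes of each depth $j$ side by side from the left, in order of increasing depth. Call them *hosts*. By (A.11), they fit in the left half of $\Theta$.

Let $z$ be the power of $1/2$ in $(Z/4,Z/2]$, and let $G_0$ be a box of prior mass $z$ in the right half. Give each host of depth $j$ the needle size $\nu_j$, defined as the power of $1/2$ in $(z/(2m_j),z/m_j]$. By (A.9), $\nu_j\le2^{-j}$. By (A.11), the needle sizes sum to at most $z$. So Lemma 5 applies. Let $L'$ be its random likelihood, with posterior $P'$.

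*Step 3: every realization lies in $\mathcal C(L)$.* First, $\int L'\,d\pi\ge z>Z/4$. Now fix $\ell\ge0$ and $m\ge1$, and write
$$
N=N_L(\ell,m),\qquad\phi_j=\min\{1,2^{\ell-j},m/m_j\}.
$$
Call $j$ *deep* if $\phi_j=2^{\ell-j}$. The deep indices form a final segment of the integers. The sequence $g_j=2^{2j/3}\phi_j$ has ratios at least $2^{1/3}$ before this segment, and ratios $2^{-1/3}$ on it. Lemma 3(b) gives $a_jg_j=N_j\phi_j\le N$. Applying (A.10) to both ranges,
$$
\sum_js_j\phi_j\le N/2. \tag{A.12}
$$
The function $\min\{1,\cdot\}$ is subadditive, so we may bound $N_{L'}(\ell,m)$ by splitting $P'$ into parts. A part of mass $p$ that meets $e$ boxes of depth $\ell$ contributes at most $\min\{e,mp\}$. Using Lemma 3(a):

- The box $G_0$ contributes at most $\min\{\max(1,2^\ell z),m\}\le N$.
- A needle whose host has a depth $j$ that is not deep contributes at most $\min\{1+2^\ell z/m_j,\ m/m_j\}\le\phi_j+N/m_j$.
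- The deep hosts are contiguous, so together they meet at most $2+\sum_{j\text{ deep}}s_j\phi_j$ boxes.

By (A.11), (A.12) and $N\ge1$, the total is at most $N+2+N/2+N/4\le4N$.

*Step 4: the error.* Let $H_0=\sum_js_j2^{-2j/3}$. By (A.8), $H_0\ge\Psi/720-3$. If $H_0\ge1/2$, this gives $H_0\ge\Psi/5040$.

If $H_0<1/2$, then $\Psi\le2520$. In that case we use the left half as the only host, with needle size $\nu_1\le z$. Now $H_0=2^{-2/3}\ge\Psi/5040$. The support of $L'$ consists of at most two boxes of mass at most $z$, so the bound for $G_0$ in Step 3 gives $N_{L'}\le2N_L$.

In both cases (A.6) gives $n/x\le H_0/8$. By Lemma 5, the average error of any algorithm is at least
$$
\frac1{64}\Big(\frac{H_0}{4x^2}-\frac{2Tz}{x^3}\Big)\ge\frac1{64x^2}\Big(\frac{H_0}4-\frac nx\Big)\ge\frac{H_0}{512x^2}\ge c\psi .
$$
Together with (A.7), this proves the theorem. ∎

**Lemma 3.** *For $j,\ell\ge0$ and $m,m'\ge1$:*

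*(a)* $\max\{1,\min(m,2^\ell Z)\}\le N_L(\ell,m)\le\min\{m,2^\ell\}$;

*(b)* $N_L(\ell,m)\ge N_L(j,m')\min\{1,2^{\ell-j},m/m'\}$.

*Proof.* (a) The upper bound is immediate, and subadditivity gives $N_L\ge1$. Since $P(A)\le2^{-\ell}/Z$, each summand is at least $P(A)\min(m,2^\ell Z)$.

(b) If $\ell\ge j$, subadditivity gives $N_L(\ell,m)\ge N_L(j,m)\ge\min\{1,m/m'\}N_L(j,m')$. If $\ell<j$, the boxes inside $A\in\mathcal D_\ell$ contribute to $N_L(j,m')$ at most
$$
\min\{2^{j-\ell},m'P(A)\}\le\max\{2^{j-\ell},m'/m\}\min\{1,mP(A)\}.
$$
Summing over $A$ completes the proof. ∎

**Lemma 4.** *Let $x\ge1$.*

*(a) Every tree partition satisfies $\Psi_L(x)\le10\big(H(\Omega)+\sqrt x\,B(\Omega)\big)$.*

*(b) Some tree partition satisfies $\sqrt x\,B(\Omega)\le H(\Omega)\le2\Psi_L(x)$.*

*Proof.* (a) By (A.1), the internal boxes contribute at most $H(\Omega)/c_1\le4H(\Omega)$. The depth-$j$ boxes inside $A\in\Omega$ contribute at most $\min\{\pi(A)2^{j/3},xP(A)2^{-j/3}\}$. Summing two geometric series over $j$ gives at most $10\sqrt{xP(A)\pi(A)}$.

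(b) Starting from $\Theta$, split each box $A$ for which $xP(A)\ge\pi(A)^{1/3}$. The root is split, and the process ends because $P(A)\le\pi(A)/Z$. Every split box contributes $\pi(A)^{2/3}$ to $\Psi_L(x)$, and every final box is a child of a split box. Hence $H(\Omega)\le2^{1/3}\Psi_L(x)$. Every final box also satisfies $\sqrt{xP(A)\pi(A)}\le\pi(A)^{2/3}$. ∎

The last lemma is in the style of Assouad's method.

**Lemma 5.** *Let $G_0,A_1,\dots,A_M$ be disjoint boxes, with $\pi(G_0)=z$. Let $\nu_i\le\pi(A_i)$ be powers of $1/2$ with $\sum_i\nu_i\le z$. Independently, draw fair bits $\xi_i$ and uniformly random boxes $G_i\subseteq A_i$ of prior mass $\nu_i$, called needles. Put $L'=\mathbf 1_{G_0}+\sum_i\xi_i\mathbf 1_{G_i}$. Then every algorithm satisfies*
$$
\mathbb E\,\mathrm{MSE}(\mathcal A,L')\ge\frac1{64z^2}\Big(\sum_i\nu_i^2-2T\max_i\frac{\nu_i^3}{\pi(A_i)}\Big).
$$

*Proof.* We bound the Bayes risk for $h=\mathbf 1_{G_0}$, so we may take the algorithm to be deterministic. Let $\mathcal T$ be its transcript. The values of $(\xi_i,G_i)_i$ consistent with $\mathcal T$ form a product set. The $\xi_i$ are therefore independent given $\mathcal T$.

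We have $P'h=1/(1+S)$, where $S=\sum_i\xi_i\nu_i/z\in[0,1]$. This function of $S$ has slope at least $1/4$ in absolute value. The Bayes risk is thus at least
$$
\frac1{16}\,\mathbb E\operatorname{Var}(S\mid\mathcal T)=\frac1{16z^2}\sum_i\nu_i^2\,\mathbb E\operatorname{Var}(\xi_i\mid\mathcal T).
$$
Let $Q_0$ and $Q_1$ be the laws of $\mathcal T$ given $\xi_i=0$ and $\xi_i=1$. Summing over transcripts,
$$
\mathbb E\operatorname{Var}(\xi_i\mid\mathcal T)=\frac12\sum\frac{Q_0Q_1}{Q_0+Q_1}\ge\frac14\big(1-\mathrm{TV}(Q_0,Q_1)\big).
$$
Couple the two runs by keeping all other variables equal. They agree unless the run with $\xi_i=0$ queries $G_i$, and that run is independent of $G_i$. If $U_i$ counts the queries in $A_i$, then
$$
\mathrm{TV}(Q_0,Q_1)\le\mathbb E[U_i\mid\xi_i=0]\,\frac{\nu_i}{\pi(A_i)}\le2\,\mathbb E[U_i]\,\frac{\nu_i}{\pi(A_i)}.
$$
The claim follows from $\sum_iU_i\le T$. ∎

### A.4 Proof of Theorem 4.2

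The first term is (2.2), applied at $L$ itself.

For the second term, take $z$ and $G_0$ as in Section A.3. Let $M\le n$ be the largest power of two not exceeding $N_L(j,n)$. Divide the left half of $\Theta$ into $M$ equal hosts. Give each the needle size $\nu$, defined as the power of $1/2$ in $(1/(16T),1/(8T)]$. Then
$$
\frac1{8n}\le\frac\nu z\le\frac1{2n},\qquad p:=\frac{M\nu}z\le\frac M{2n}\le\frac12 .
$$
In particular $\nu\le1/(2M)$, so Lemma 5 applies. With Lemma 1, it gives a realization $L'$ for which
$$
V(\mathcal A,L')\ge\frac{M\nu^2}{64z^2}(1-4T\nu)\ge\frac{cM}{n^2}.
$$
For a grid bandit, $V$ depends on the likelihood only through the multiset of acceptance rates on $\mathcal D_j$. Permute the depth-$j$ boxes of the left half, carrying their subtrees along, so that those meeting a needle come first. If $j=0$, do nothing. The resulting likelihood $L''$ has the same $V$ and the same acceptance rate as $L'$.

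It remains to check that $N_{L''}\le4N_L$. At depth $\ell$, the moved needles meet at most $1+M\min\{1,2^{\ell-j}\}+2^\ell zp$ boxes, and their posterior mass is at most $p$. Write $N=N_L(\ell,m)$. By Lemma 3, their contribution to $N_{L''}(\ell,m)$ is at most
$$
1+M\min\{1,2^{\ell-j},m/n\}+p\min\{2^\ell z,m\}\le1+N+N/2 .
$$
The box $G_0$ adds at most $N$. Hence $L''\in\mathcal C(L)$. ∎

### A.5 Proof of Corollary 5.1

Put $\alpha=k/d$. Regularity gives $\min\{m,M_j/b\}\le N_L(j,m)\le\min\{m,bM_j\}$. Hence, for $x\ge1$,
$$
\Psi_L(x)\asymp\sum_{j\ge0}\min\{x2^{-j/3},v2^{j/3}\}+\sum_{j\ge0}\min\{x2^{-j/3},2^{(\alpha-2/3)j}\}.
$$
The first sum is of order $\sqrt{xv}$. The second is of order $1$, $\log(2x)$ or $x^{(3\alpha-2)/(3\alpha-1)}$, according as $\alpha$ is below, equal to or above $2/3$.

The solution of (A.6) is therefore $x\asymp\min\{(n^2/v)^{1/3},x_0\}$, where $x_0$ is respectively $n$, $n/\log n$ or $n^{(3\alpha-1)/(6\alpha-3)}$. By (A.7),
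$$
\rho_T(L)\asymp n/x^3\asymp v/n+n/x_0^3,
$$
which is the stated rate.

For grid bandits, $P(A)\le b/M_j$ gives $B(\mathcal D_j)^2\ge2^{-j}M_j/b$. So the first term in Theorem 4.2 is always at least of order $v/n$. It is also at least of order $n^{\alpha-2}$ when $2^j\le n$. When $2^j>n$, we have $N_L(j,n)\ge n^\alpha/b$, and the second term is at least of order $n^{\alpha-2}$. ∎
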